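\documentclass[]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,left=2.8cm,right=2.8cm,top=3cm,bottom=3.5cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\id}{\mathrm{id}}

\title{On Wilson's theorem for noncompact attractors\\ and continuous semiflows}
\author{Claude}
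\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for the domain of attraction of a closed, possibly noncompact, asymptotically stable submanifold to be a tubular neighborhood: every metric neighborhood of the submanifold must contain a tubular neighborhood that contains a smaller metric neighborhood. This is proved for smooth vector fields in every dimension $n$, for injective continuous semiflows when $n\ne4$ (and up to homeomorphism when $n=4$), and for all continuous semiflows when $n\le3$. In the same cases, the domain of attraction of any closed asymptotically stable set is independent of the dynamics, up to diffeomorphism (respectively homeomorphism). For an arbitrary continuous semiflow, the condition implies that the domain becomes a tubular neighborhood after multiplication by $\R$. Two counterexamples show that this factor cannot be dropped from the smooth statement for any $n\ge4$.
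\end{abstract}
\noindent\textbf{Keywords:} domain of attraction, noncompact attractor, semiflow, tubular neighborhood, asymptotic stability

\section{Introduction}

The domain of attraction of a stable set can seldom be computed, but its topology is strongly constrained. Let $\cM$ be a smooth $n$-manifold and $d$ any metric inducing its topology. A \emph{semiflow} is a continuous map $\varphi:[0,\infty)\times\cM\to\cM$ with $\varphi^0=\id$ and $\varphi^{s+t}=\varphi^s\circ\varphi^t$. It is \emph{injective} if every $\varphi^t$ is injective, as happens for a flow. Given a nonempty closed set $\cA\subseteq\cM$, put
\[
\cU_\epsilon:=\{x: d(x,\cA)<\epsilon\},\qquad \cD:=\{x: d(\varphi^t(x),\cA)\to0\text{ as }t\to\infty\}.
\]
We call $\cA$ \emph{asymptotically stable}, with \emph{domain of attraction} $\cD$, if $\cD$ contains some $\cU_r$ and for each $\epsilon>0$ there is $\delta>0$ with $\varphi^t(\cU_\delta)\subseteq\cU_\epsilon$ for all $t\ge0$. No uniform rate of convergence is required, so uniformly asymptotically stable sets are a special case.

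Wilson \cite[Theorem 3.4]{Wilson} stated that, for a smooth vector field, the domain of attraction of a uniformly asymptotically stable submanifold is diffeomorphic to a tubular neighborhood. Lin, Yao and Cao \cite{LYC} gave a full proof for compact submanifolds and found two noncompact counterexamples. This leaves the question of which noncompact submanifolds satisfy Wilson's statement. Their proof also uses that every $\varphi^t$ is a diffeomorphism. It therefore does not apply to nonsmooth systems whose trajectories can merge, such as systems with sliding motions.

More is known about homotopy type. Moulay and Bhat \cite{MB} studied retractions of $\cD$ toward a compact attractor. Jongeneel \cite[Theorem 4.4]{Jongeneel} determined when a closed, uniformly asymptotically stable set of a semiflow is a strong deformation retract of $\cD$, in terms of a metric version of the cofibration property. This is the closest result we know for noncompact attractors, and it does not determine the homeomorphism type of $\cD$. For compact attractors of injective systems, Barge and S\'anchez-Gabites \cite[Section 3]{BSG} proved that the homeomorphism type of the completed domain is invariant under continuation. For compact attractors of flows, homeomorphism statements can also be drawn from the uniqueness of open mapping cylinder neighborhoods \cite{KR} and of open regular neighborhoods \cite{SGH}.

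\textit{Contributions}: Manifolds are second countable and have no boundary unless we say otherwise. Let $\cS$ be a smooth submanifold that is closed as a subset of $\cM$, and let $N_\cS$ be its normal bundle. A \emph{tubular neighborhood} of $\cS$ is the image of a smooth open embedding $\tau:N_\cS\to\cM$ with $\tau(0_x)=x$ for all $x\in\cS$. If $\tau$ is only a topological embedding, we speak of a \emph{topological} tubular neighborhood. Taking $\cA=\cS$, we call $\cS$ \emph{uniformly tubular} if for each $\epsilon>0$ there are $\delta>0$ and a tubular neighborhood $\cW$ with
\[
\cU_\delta\subseteq\cW\subseteq\cU_\epsilon .
\]
This property involves no dynamics, and every compact submanifold has it. We consider four cases:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\varphi$ is generated by a smooth vector field, and $n$ is arbitrary;
\item $n\le3$, and $\varphi$ is an arbitrary semiflow;
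\item $n\ge5$, and $\varphi$ is injective;
\item $n=4$, and $\varphi$ is injective.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let the closed submanifold $\cS$, compact or not, be asymptotically stable for $\varphi$. In cases {\rm(a)}, {\rm(b)} and {\rm(c)} the following are equivalent:
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
\item $\cD$ is a tubular neighborhood of $\cS$, i.e., there is a diffeomorphism $N_\cS\to\cD$ with $0_x\mapsto x$;
\item $\cS$ is uniformly tubular;
\item $\cU_\epsilon\subseteq\cW\subseteq\cD$ for some $\epsilon>0$ and some tubular neighborhood $\cW$.
\end{enumerate}
In case {\rm(d)} they are equivalent if topological tubular neighborhoods are used throughout.
\end{theorem}

The theorem of \cite{LYC} is case (a) with $\cS$ compact. When $\cS$ is not uniformly tubular, or when the attractor is not a manifold at all, the domain is still determined by the geometry.

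\begin{theorem}\label{thm:closed}
Let $\cA\subseteq\cM$ be a nonempty closed set that is asymptotically stable for $\varphi$.
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
\item Suppose that $\cA$ is also asymptotically stable for $\varphi'$, with domain $\cD'$. If each semiflow falls under {\rm(a)}, {\rm(b)} or {\rm(c)}, there is a diffeomorphism $\cD\to\cD'$ equal to the identity near $\cA$. If both fall under {\rm(d)}, there is such a homeomorphism.
\item Suppose that $\cM$ is Euclidean $\R^n$, that $\cA$ is semialgebraic, and that $n\le3$ or $\varphi$ is injective. Then for all small $\epsilon>0$ the domain $\cD$ is homeomorphic to $\cU_\epsilon$, and diffeomorphic to it if $n\neq4$.
\end{enumerate}
\end{theorem}

The last result needs no assumption on the semiflow.

\begin{theorem}\label{thm:stable}
Let $\cS$ be uniformly tubular and asymptotically stable for an arbitrary semiflow.
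\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
\item For every $n$, the set $\cD\times\R$ is a tubular neighborhood of $\cS\times\R$ in $\cM\times\R$.
\item For $n\ge5$, the set $\cD$ is a tubular neighborhood of $\cS$ if and only if every compact subset of $\cD$ lies in a compact $L\subseteq\cD$ such that the inclusion $\cD-(\cS\cup L)\to\cD-\cS$ is bijective on components and on their fundamental groups.
\end{enumerate}
\end{theorem}

One case is not settled here. For $n=4$ and a noninjective semiflow, we do not know whether the domain of a uniformly tubular submanifold must be homeomorphic to $N_\cS$.

Section \ref{sec:pre} collects the topological tools. Section \ref{sec:main} proves Theorems \ref{thm:main} and \ref{thm:closed}, and Section \ref{sec:stable} proves Theorem \ref{thm:stable}. Section \ref{sec:ex} shows that case (d) cannot be improved to a diffeomorphism and that injectivity cannot be removed from case (c). Section \ref{sec:con} contains closing remarks.

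\section{Preparatory results}\label{sec:pre}

We begin with some noncompact submanifolds to which the theorems apply.

\begin{remark}
Let $d$ be the distance of a complete Riemannian metric, and suppose that the normal exponential map of $\cS$ is an embedding on $\{|v|<r\}$. Then $\cU_\epsilon=\exp\{|v|<\epsilon\}$ is a tubular neighborhood for $\epsilon\le r$, so $\cS$ is uniformly tubular. Curvature bounds are not necessary, however. The graph of any uniformly continuous smooth map $u:\R^k\to\R^{n-k}$ is uniformly tubular, as the sets $\{(x,y):|y-u(x)|<\epsilon\}$ show.
\end{remark}

A compact set is \emph{acyclic} if it has the \v{C}ech cohomology of a point for every coefficient group; in particular it is nonempty and connected. A nonempty compact subset of a manifold is \emph{cell-like} if it is null-homotopic in each of its neighborhoods. The \emph{fibers} of a map are its point preimages. The \emph{support} of a self-map is the closure of the set of points it moves. We use the following published results.

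\begin{fact}[Vietoris--Begle theorem \cite{Bredon}; Lacher \cite{Lacher}]\label{f:VB}
A proper map between manifolds with acyclic fibers induces isomorphisms on integral homology. A proper map between manifolds with cell-like fibers is a homotopy equivalence.
\end{fact}

\begin{fact}[Wright \cite{Wright}]\label{f:Wright}
Let $f:X\to Y$ be a proper surjection of $3$-manifolds with connected fibers. Suppose that each neighborhood $V$ of a fiber contains a neighborhood $V'$ of that fiber such that $H_1(V';\Z_2)\to H_1(V;\Z_2)$ is zero. Then the fibers are cellular, hence cell-like, over the complement of a locally finite subset of $Y$.
\end{fact}

\begin{fact}[Armentrout \cite{Armentrout}; Siebenmann \cite{SiebCE}]\label{f:CE}
Let $f:X\to Y$ be a proper map of metric $n$-manifolds, $n\le3$, whose fibers are cell-like and have neighborhoods that embed in $\R^n$. For each continuous $\epsilon:X\to(0,\infty)$ there is a homeomorphism $g:X\to Y$ with $d(f(x),g(x))<\epsilon(x)$ for all $x$.
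\end{fact}

\begin{fact}[Engulfing, \cite{Stallings}; see {\cite[Section 4.2]{Rushing}}]\label{f:engulf}
Let $Y$ be a PL $m$-manifold, $V\subseteq Y$ open, and $Q$ a closed subpolyhedron of dimension at most $p\le m-3$ with $Q-V$ compact. If $(Y,V)$ is $p$-connected, there is a compactly supported isotopy from $\id_Y$ to a homeomorphism $h$ with $Q\subseteq h(V)$.
\end{fact}

The next lemma is a known consequence of smoothing theory; compare \cite{Muller}.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $X$ be a smooth manifold of dimension $m\ne4$, let $G\subseteq X$ be open, and let $g$ be a homeomorphism of $X$ with compact support in $G$. If $m\ge5$, assume that $g$ is joined to the identity by an isotopy supported in a compact subset of $G$. Then $g$ is a uniform limit of diffeomorphisms supported in a fixed compact subset of $G$.
\end{lemma}

\begin{proof}
Let $C$ be the complement of a relatively compact open subset of $G$ containing the supports. For $m\le3$ the claim is the classical approximation of homeomorphisms by diffeomorphisms, relative to a closed set $C$ near which the map is already a diffeomorphism \cite{Moise,Munkres}; see also \cite{Hamilton}.

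For $m\ge5$, make the isotopy constant near its ends, and let $H$ be the associated level-preserving homeomorphism of $X\times[0,1]$. Pull back the product smooth structure by $H$ to a structure $\Gamma$. It equals the product structure near $X\times\{0\}\cup C\times[0,1]$. For such a structure, the theorem that concordance implies isotopy \cite[Essay I, Theorem 4.1]{KS} gives a diffeomorphism $h$ from the product structure to $\Gamma$, arbitrarily close to the identity and equal to it on $X\times\{0\}\cup C\times[0,1]$. Restrict $H\circ h$ to $X\times\{1\}$.
\end{proof}

We need two elementary ways of pushing compact sets inward.

\begin{lemma}[Shrinking in a tubular neighborhood]\label{lem:tube}
Let $\cW$ be a smooth (or topological) tubular neighborhood of $\cS$, and let $C\subseteq\cW$ be compact. There is a compact $C^+\subseteq\cW$ with the following property. For each neighborhood $V$ of $\cS$ there is a smooth (or continuous) flow $\rho$ on $\cW$, supported in a compact subset of $C^+-\cS$, with $\rho^t(C)\subseteq V$ for large $t$.
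\end{lemma}

\begin{proof}
Identify $\cW$ with $N_\cS$, with projection $\pi$ and a smooth Euclidean norm. Choose a compact $S_0\subseteq\cS$ and $R>0$ with $C\subseteq\{\pi(v)\in S_0,\ |v|\le R\}$. Take a smooth compactly supported $\alpha:\cS\to[0,1]$ equal to $1$ on $S_0$, and put $C^+:=\{\pi(v)\in\operatorname{supp}\alpha,\ |v|\le R+1\}$. Given $V$, choose $0<r<R$ with $\{\pi(v)\in S_0,\ |v|\le r\}\subseteq V$, and a smooth $\beta\ge0$ supported in $[r/2,R+1]$ and positive on $[r,R]$. The flow of the vector field $v\mapsto-\alpha(\pi(v))\beta(|v|)v$ has the required properties.
\end{proof}

\begin{lemma}[Sliding]\label{lem:slide}
Let $X$ be a manifold and $u:X\to[0,b]$ a continuous function. Suppose that $\{0<u<b\}$ is homeomorphic to a product $\Sigma\times(0,b)$ on which $u$ is the second projection. For each compact $K\subseteq\{u<b\}$ and each $c\in(0,b)$ there is a continuous flow $\rho$ on $X$, compactly supported in $\{0<u<b\}$ and preserving each segment $\{z\}\times(0,b)$, such that $\rho^t(K)\subseteq\{u<c\}$ for large $t$.
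\end{lemma}

\begin{proof}
The set $K\cap\{u\ge c\}$ lies in some $\Sigma_0\times[c,c']$ with $\Sigma_0$ compact and $c'<b$. Since $\Sigma$ is locally compact, there is a continuous compactly supported $\alpha:\Sigma\to[0,1]$ equal to $1$ on $\Sigma_0$. Let $\chi$ be the flow of a compactly supported nonpositive smooth vector field on $(0,b)$ that is negative on $[c,c']$. Put $\rho^t(z,s):=(z,\chi^{t\alpha(z)}(s))$.
\end{proof}

In the next lemma, \emph{isomorphism} may be read throughout as diffeomorphism or throughout as homeomorphism. Given a closed set $\cA$, an automorphism is \emph{admissible} if its support is compact and disjoint from $\cA$. The lemma is a form of Brown's monotone union argument \cite{Brown}, which also underlies \cite{Wilson,LYC}.

\begin{lemma}[Exhaustion]\label{lem:union}
Let $P$ be an open neighborhood of a closed set $\cA$ in a manifold $X$. Suppose that for all compact sets $C\subseteq P$ and $K\subseteq X$ there is an admissible automorphism $h$ of $X$ with $h|_C=\id$ and $h(K)\subseteq P$. Then there is an isomorphism $g:P\to X$ equal to the identity near $\cA$.
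\end{lemma}

\begin{proof}
Write $X=\bigcup_{i\ge1}K_i$ and $P=\bigcup_{i\ge1}P_i$ with $K_i,P_i$ compact. Start with $g_0=\id_X$ and $C_0=\emptyset$. Given an admissible automorphism $g_i$ of $X$ and a compact $C_i\subseteq P$, choose $h$ for $C_i$ and $g_i^{-1}(K_{i+1})$, and put $g_{i+1}:=g_i\circ h^{-1}$. Then $g_{i+1}=g_i$ on $C_i$ and $g_{i+1}^{-1}(K_{i+1})\subseteq P$. Let $C_{i+1}$ be a compact neighborhood in $P$ of $C_i\cup P_{i+1}\cup g_{i+1}^{-1}(K_{i+1})$.

Define $g:=g_i$ on $C_i$. The interiors of the $C_i$ increase and cover $P$, so $g$ is an injective local isomorphism, equal to the identity near every point of $\cA$. It is onto because $g(C_i)\supseteq K_i$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:closed}}\label{sec:main}

The maps $\varphi^t$ push compact sets toward the attractor, but they cannot be used in Lemma \ref{lem:union}: they may move the attractor, and they need not be smooth, injective or proper. We first slow the semiflow down so that it has compact support away from the attractor. We then show that the resulting maps have acyclic fibers and, in cases (b) and (c), are limits of diffeomorphisms.

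Time changes of semiflows are classical; see for instance \cite{McCann}. We need the following version.

\begin{prop}\label{prop:slow}
Let $O\ne X$ be a relatively compact open subset of a manifold $X$ with metric $d$, and let $\varphi$ be a semiflow on an open subset of $X$ containing $O$. For $x\in O$ let $e(x):=\inf\{s:\varphi^s(x)\notin O\}\in(0,\infty]$. There is a semiflow $\psi$ on $X$ that fixes each point of $X-O$ and satisfies
\[
\psi^t(x)=\varphi^{\theta(t,x)}(x)\qquad(x\in O),
\]
where $\theta(\cdot,x)$ is an increasing homeomorphism $[0,\infty)\to[0,e(x))$. In particular $\psi^t(O)\subseteq O$. If $\varphi$ is injective, so is $\psi$.
\end{prop}

\begin{proof}
For $x\in O$ put $\eta(x):=\frac12d(x,X-O)$, and let $a(x)$ be the largest $a\in(0,1]$ such that $d(\varphi^s(x),x)\le\eta(x)$ for all $s\le a$. Then $a(x)<e(x)$. By continuity of $\varphi$, the function $1/a$ is locally bounded on $O$. If $x,y\in O$ and $d(x,y)\le\eta(x)$, then $\eta(x)\ge\frac23\eta(y)$. Since the sets $\{\eta\ge c\}$, $c>0$, are compact, the function
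\[
y\mapsto\sup\{1/a(x): x\in O,\ d(x,y)\le\eta(x)\}
\]
is locally bounded on $O$. Let $w:O\to[1,\infty)$ be a continuous function that dominates it, and put
\[
I(s,x):=\int_0^sw(\varphi^r(x))\,dr,\qquad 0\le s<e(x).
\]
The domain of $I$ is open in $[0,\infty)\times O$, and $I$ is continuous and strictly increasing in $s$. Moreover,
\begin{equation}\label{eq:cocycle}
I(s+s',x)=I(s,x)+I(s',\varphi^s(x)),\qquad I(a(x),x)\ge1.
\end{equation}
Applying \eqref{eq:cocycle} repeatedly along a trajectory shows that $I(\cdot,x)$ is unbounded. Let $\theta(\cdot,x)$ be its inverse. Continuity and strict monotonicity of $I$ imply that $\theta$ is jointly continuous, and \eqref{eq:cocycle} gives the semigroup law for $\psi$ on $O$.

Since $\theta(1,x)\le a(x)$, we have $d(\psi^t(x),x)\le\eta(x)$ for $t\le1$. The extension by the identity is therefore continuous on $[0,1]\times X$, and then on $[0,\infty)\times X$ by the semigroup law.

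Finally, let $\varphi$ be injective and $\psi^t(x)=\psi^t(y)$ with $x,y\in O$. Say $s:=\theta(t,x)\ge s':=\theta(t,y)$. Then $y=\varphi^{s-s'}(x)$, and \eqref{eq:cocycle} gives $t=I(s-s',x)+t$. Hence $s=s'$ and $x=y$.
\end{proof}

The next proposition holds in every dimension. It has precedents in the absence of start points for semiflows on manifolds \cite{BH}, in the theory of semiflows on surfaces (see \cite{Ciesielski}), and in the study of geodesic contraction in CAT(0) manifolds \cite{DJ,Thurston}.

\begin{prop}\label{prop:acyclic}
Let $\psi$ be a semiflow on an $n$-manifold $X$ that fixes every point outside a compact set. Then each $\psi^t$ is proper and has acyclic fibers. In particular it is onto.
\end{prop}

\begin{proof}
Properness follows from the compactness of the support. Fix $x\in X$ and $t>0$. On $E:=X\times\R$ consider the semiflow $\Psi^s(y,u):=(\psi^s(y),u+s)$ and, for $c\ge0$, the closed set
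\[
F_c:=\{(y,u): u\le-c,\ \psi^{-u}(y)=x\}.
\]
If $\Psi^s(y,u)\in F_c$, then $(y,u)\in F_c$. Thus $E-F_c$ is forward invariant. The homotopy $\Psi^{\lambda\max(1-u,0)}(y,u)$, $0\le\lambda\le1$, therefore deformation retracts both $E$ and $E-F_c$ onto $X\times[1,\infty)$. So $E-F_c\to E$ is a homotopy equivalence. For any coefficient group $\Lambda$, Poincar\'e--Alexander duality \cite[Section V.9]{Bredon} gives
\[
\check H^k_{\mathrm{cpt}}(F_c;\Lambda)\cong H_{n+1-k}(E,E-F_c;\Lambda\otimes\mathrm{or}_E)=0\quad\text{for all }k,
\]
where the left side is \v{C}ech cohomology with compact supports and $\mathrm{or}_E$ is the orientation system.

The set $F':=F_0\cap\{u\ge-t\}$ is compact, and it contracts in itself to $(x,0)$ by $\Psi^{-\lambda u}(y,u)$. We have $F_0=F'\cup F_t$ and $F'\cap F_t=(\psi^t)^{-1}(x)\times\{-t\}$. In the Mayer--Vietoris sequence of this closed cover, the terms for $F_0$ and $F_t$ vanish. Hence $\check H^*(F';\Lambda)\to\check H^*(F'\cap F_t;\Lambda)$ is an isomorphism.
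\end{proof}

Decomposition theory was applied to geodesic contractions in low dimensions by Rolfsen \cite{Rolfsen} and P.~Thurston \cite{Thurston}. Proposition \ref{prop:acyclic} lets us apply it to a general semiflow.

\begin{prop}\label{prop:approx}
Let $\psi$ be as in Proposition \ref{prop:slow}, with $X$ a smooth $n$-manifold, and let $G$ be an open set containing $\overline O$. If $\psi$ is injective, every $\psi^t$ is a homeomorphism. If $n\le3$, or if $n\ge5$ and $\psi$ is injective, every $\psi^t$ is a uniform limit of diffeomorphisms with compact support in $G$.
\end{prop}

\begin{proof}
If $\psi$ is injective, each $\psi^t$ is a proper continuous bijection by Proposition \ref{prop:acyclic}, hence a homeomorphism. For $n\ge5$, Lemma \ref{lem:smooth} applies to the isotopy $\psi^s$, $0\le s\le t$.

Now let $n\le3$. As $s\to0$, the maps $\psi^s$ tend uniformly to the identity. Since $\overline O$ is compact, there is an integer $j$ such that every fiber of the proper map $f:=\psi^{t/j}|_O:O\to O$ lies in a chart of $X$ homeomorphic to $\R^n$. We claim that these fibers are cell-like.

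Fix $y\in O$, put $F:=f^{-1}(y)$, and let $\Omega\supseteq F$ be such a chart. Since $f$ is proper, the sets $V=f^{-1}(B)$, with $B$ a small open coordinate ball about $y$, form a neighborhood basis of $F$. By Proposition \ref{prop:acyclic} and Fact \ref{f:VB}, each $V$ has the homology of a point. For $n\le2$, a manifold with this homology is contractible.

For $n=3$, we have just verified the hypotheses of Fact \ref{f:Wright} at every fiber. So, for small $B$, all fibers over $B-\{y\}$ are cell-like, and also $V\subseteq\Omega$. By Fact \ref{f:VB}, $V-F$ is homotopy equivalent to $B-\{y\}$, hence simply connected. The set $\Omega-F$ is connected by Alexander duality. Van Kampen's theorem gives
\[
1=\pi_1(\Omega)=\pi_1(V)*\pi_1(\Omega-F).
\]
Thus $V$ is simply connected, and so it is contractible. This proves the claim.

By Fact \ref{f:CE}, for each $\epsilon>0$ there is a homeomorphism $g$ of $O$ with
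\[
d(g(x),f(x))<\min\{\epsilon,d(x,X-O)\}.
\]
Extended by the identity, $g$ is a continuous bijection of $X$ supported in $\overline O$, hence a homeomorphism. By Lemma \ref{lem:smooth}, $\psi^{t/j}$ is a uniform limit of diffeomorphisms supported in a fixed compact neighborhood of $\overline O$ in $G$. Their $j$-th iterates converge uniformly to $\psi^t$.
\end{proof}

For the rest of this section, $\cA$ is a closed asymptotically stable set of $\varphi$. \emph{Isomorphism} means diffeomorphism in cases (a)--(c) and homeomorphism in case (d). If $\cU_r\subseteq\cD$, then $\cD=\bigcup_t(\varphi^t)^{-1}(\cU_r)$, so $\cD$ is open. Put
\[
\cV_\epsilon:=\{x\in\cD:\varphi^t(x)\in\cU_\epsilon\text{ for all }t\ge0\}.
\]
This set is forward invariant, lies in $\cU_\epsilon$, and contains some $\cU_\delta$ by stability. It is also open. Indeed, for $x\in\cV_\epsilon$ choose $T$ with $\varphi^T(x)\in\cU_\delta$. All $x'$ near $x$ satisfy $\varphi^{[0,T]}(x')\subseteq\cU_\epsilon$ and $\varphi^T(x')\in\cU_\delta$, so they lie in $\cV_\epsilon$.

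In the next proposition it is essential that $\delta$ does not depend on $K$.

\begin{prop}\label{prop:push}
For each $\epsilon>0$ there is $\delta>0$, with $\cU_\delta\subseteq\cD$, such that the following hold for every compact $K\subseteq\cD$.
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
\item There are an open set $O$ with compact closure in $G:=\{x\in\cD:d(x,\cA)>\delta\}$, a semiflow $\psi$ on $\cD$ that preserves $O$ and fixes each point of $\cD-O$, and a time $t$ with $\psi^t(K)\subseteq\cU_\epsilon$.
\item In cases {\rm(a)--(d)}, there is an admissible automorphism $k$ of $\cD$ with $k|_{\cU_\delta}=\id$ and $k(K)\subseteq\cU_\epsilon$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose $\delta$ with $\cU_{2\delta}\subseteq\cV_\epsilon$. The open sets $(\varphi^t)^{-1}(\cV_\epsilon)$ increase with $t$ and cover $\cD$, so $\varphi^T(K)\subseteq\cV_\epsilon$ for some $T$. The set $Q:=\varphi^{[0,T]}(K)-\cV_\epsilon$ is a compact subset of $G$. Let $O\supseteq Q$ be open with compact closure in $G$, and take $\psi$ from Proposition \ref{prop:slow} with $X=\cD$.

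Each $\psi$-trajectory is an initial part of a $\varphi$-trajectory, so $\cV_\epsilon$ is forward invariant under $\psi$. For $x\in K-\cV_\epsilon$, the times $s$ with $\varphi^s(x)\notin\cV_\epsilon$ form an interval $[0,s_0]$ with $s_0<T$. Since $\varphi^{[0,s_0]}(x)\subseteq Q\subseteq O$, we have $e(x)>s_0$, so the $\psi$-trajectory of $x$ enters $\cV_\epsilon$. The increasing open sets $(\psi^t)^{-1}(\cV_\epsilon)$ thus cover $K$, and one of them contains $K$. This proves (i).

In case (d) take $k=\psi^t$. In cases (b) and (c) take a sufficiently close approximation from Proposition \ref{prop:approx}. In case (a), let $\xi$ be the vector field and let $\sigma\ge0$ be smooth, compactly supported in $G$, and positive on $\overline O$. The preceding paragraph applies equally to the flow of $\sigma\xi$, and we take $k$ to be its time-$t$ map for large $t$.
\end{proof}

The following notion is a metric variant of the compressibility used in \cite{SGH}.

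\begin{defn}[Compressible neighborhood]
An open neighborhood $P$ of $\cA$ is \emph{compressible} if for each compact $C\subseteq P$ and each $\delta>0$ there is an admissible automorphism $\rho$ of $P$ with $\rho(C)\subseteq\cU_\delta$.
\end{defn}

Tubular neighborhoods are compressible by Lemma \ref{lem:tube}. In cases (a)--(d), each $\cV_\epsilon$ is compressible too. To see this, restrict $\varphi$ to the manifold $\cV_\epsilon$. The restriction falls under the same case, and $\cA$ is asymptotically stable for it with domain $\cV_\epsilon$. Now apply Proposition \ref{prop:push}(ii) to the restriction.

\begin{prop}\label{prop:compare}
In cases {\rm(a)--(d)}, let $P$ be compressible with $\cU_\epsilon\subseteq P\subseteq\cD$ for some $\epsilon>0$. Then there is an isomorphism $P\to\cD$ equal to the identity near $\cA$.
\end{prop}

\begin{proof}
Take $\delta$ from Proposition \ref{prop:push}, and let $C\subseteq P$ and $K\subseteq\cD$ be compact. Choose an admissible automorphism $\rho$ of $P$ with $\rho(C)\subseteq\cU_\delta$, and extend it to $\cD$ by the identity. Then choose $k$ for the compact set $\rho(K)$. The admissible automorphism $h:=\rho^{-1}\circ k\circ\rho$ is the identity on $C$, and $h(K)\subseteq\rho^{-1}(\cU_\epsilon)\subseteq P$. Lemma \ref{lem:union} applies.
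\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\cD$ contains some $\cU_r$, (ii) implies (iii). Assume (iii), with $\cW=\tau(N_\cS)$. Proposition \ref{prop:compare} gives an isomorphism $g:\cW\to\cD$ fixing $\cS$ pointwise, and $g\circ\tau$ proves (i).

Assume (i) and let $\epsilon>0$. Proposition \ref{prop:compare} gives an isomorphism $\cV_\epsilon\to\cD$ fixing $\cS$ pointwise. Hence $\cV_\epsilon$ is a tubular neighborhood. It lies between some $\cU_\delta$ and $\cU_\epsilon$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
(i) Choose $r$ with $\cU_r\subseteq\cD\cap\cD'$, and form $\cV_r$ for $\varphi$. This set is compressible, contains some $\cU_\delta$, and lies in both domains. Apply Proposition \ref{prop:compare} with $P=\cV_r$, once to $\varphi$ and once to $\varphi'$.

(ii) The function $u:=d(\cdot,\cA)$ is continuous and semialgebraic. By Hardt's triviality theorem \cite{Hardt}, there is $r>0$ such that $\{0<u<r\}$ is homeomorphic to a product $\Sigma\times(0,r)$ on which $u$ is the second projection. Decrease $r$ so that $\cU_r\subseteq\cD$, and let $\epsilon\le r$. By Lemma \ref{lem:slide}, $\cU_\epsilon$ is compressible by time-$t$ maps of continuous flows with compact support in $\cU_\epsilon-\cA$. If $n\ne4$, Lemma \ref{lem:smooth} replaces these by diffeomorphisms. Apply Proposition \ref{prop:compare} with $P=\cU_\epsilon$, in case (b), (c) or (d).
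\end{proof}

\section{Proof of Theorem \ref{thm:stable}}\label{sec:stable}

For noninjective semiflows in higher dimensions we replace approximation by engulfing. The next proposition adapts Stallings' characterization of Euclidean space \cite{Stallings}. For compact submanifolds it is closely related to Siebenmann's open collar theorem \cite{SiebCollar}.

\begin{prop}\label{prop:engulf}
Let $Z$ be a closed submanifold of a smooth manifold $X$ of dimension $m\ge5$, let $W$ be a tubular neighborhood of $Z$, and put $Y:=X-Z$. Suppose that $W-Z\to Y$ is a homotopy equivalence, and that every compact subset of $X$ lies in a compact $L\subseteq X$ with $(Y,Y-L)$ $2$-connected. Then $X$ is a tubular neighborhood of $Z$.
\end{prop}

\begin{proof}
We first show that each compact $K\subseteq X$ is mapped into $W$ by a diffeomorphism with compact support in $Y$.

Take a smooth triangulation of $X$ with $Z$ a subcomplex, and let $T$ be the union of $Z$ and the $(m-3)$-skeleton. Let $u:X\to[0,1]$ be affine on the simplices of the barycentric subdivision, with value $0$ at the vertices in $T$ and $1$ at the others. Then $u^{-1}(0)=T$, and $T':=u^{-1}(1)$ is a closed subpolyhedron of $X$ of dimension at most $2$, contained in $Y$. Each simplex of the subdivision is the join of its faces in $T$ and $T'$. The join segments identify $\{0<u<1\}$ with $u^{-1}(\frac12)\times(0,1)$.

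Choose $L\supseteq K$ as in the hypothesis. Since $T'\cap L$ is compact, Fact \ref{f:engulf} gives $h_1$, compactly supported in $Y$, with $T'\subseteq h_1(Y-L)$. Thus $h_1(K)\subseteq\{u<1\}$. Let $J$ be the finite union of the closed simplices of the subdivision that meet $h_1(K)$. The set $(T\cap J)-Z$ is a closed subpolyhedron of $Y$ of dimension at most $m-3$, and its part outside $W$ is compact. Fact \ref{f:engulf} gives $h_2$, compactly supported in $Y$, with $T\cap J\subseteq h_2(W)$. By compactness, $J\cap\{u<c\}\subseteq h_2(W)$ for some $c\in(0,1)$. Lemma \ref{lem:slide} gives $h_3$, compactly supported in $Y$ and preserving each simplex, with $h_3h_1(K)\subseteq J\cap\{u<c\}$.

So $h_2^{-1}h_3h_1$ maps $K$ into $W$. It is joined to the identity by an isotopy with compact support in $Y$, and Lemma \ref{lem:smooth} turns it into the desired diffeomorphism.

Now let $C\subseteq W$ and $K\subseteq X$ be compact, and take $C^+$ from Lemma \ref{lem:tube}. Choose a diffeomorphism $k$ with compact support in $Y$ and $k(K\cup C^+)\subseteq W$. By Lemma \ref{lem:tube}, some diffeomorphism $\rho$ with compact support in $C^+-Z$ moves $C$ off the support of $k$. Since $\rho(K)\subseteq K\cup C^+$, the map $\rho^{-1}k\rho$ fixes $C$ pointwise and sends $K$ into $W$. Lemma \ref{lem:union} gives a diffeomorphism $W\to X$ fixing $Z$ pointwise.
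\end{proof}

Assume now the hypotheses of Theorem \ref{thm:stable}, and fix a tubular neighborhood $\cW$ with $\cU_\epsilon\subseteq\cW\subseteq\cD$. Write $\cD^\circ:=\cD-\cS$ and $\cW^\circ:=\cW-\cS$. Let $p$ be the covering of $\cD^\circ$ that is universal over each component.

\begin{prop}\label{prop:infinity}
The inclusion $\cW^\circ\to\cD^\circ$ is a homotopy equivalence. Moreover, each compact $K\subseteq\cD$ lies in a compact $L\subseteq\cD$ such that the inclusion $p^{-1}(\cD^\circ-L)\to p^{-1}(\cD^\circ)$ is bijective on $H_0$ and surjective on all integral homology groups.
\end{prop}

\begin{proof}
Take $\delta$ from Proposition \ref{prop:push}. Consider a map $(B^j,\partial B^j)\to(\cD^\circ,\cW^\circ)$ of a closed ball, $j\ge0$. A flow from Lemma \ref{lem:tube}, extended by the identity, deforms it as a map of pairs until the boundary lies in $\cU_\delta$. A semiflow from Proposition \ref{prop:push}(i) then deforms it, within $\cD^\circ$ and with fixed boundary, into $\cU_\epsilon-\cS\subseteq\cW^\circ$. The first claim follows from Whitehead's theorem.

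Given $K$, take $f:=\psi^t$ from Proposition \ref{prop:push}(i), so that $f(K)\subseteq\cW$. Identify $\cW$ with $N_\cS$, and choose $L_0=\{\pi(v)\in S_0,\ |v|\le R\}\supseteq f(K)$ with $S_0$ compact. Put $L:=f^{-1}(L_0)$. This is a compact set containing $K$.

Both $\cW^\circ-L_0$ and $\cW^\circ$ deformation retract radially onto $\{|v|\ge R+1\}$. Hence the composite
\[
p^{-1}(\cW^\circ-L_0)\to p^{-1}(\cD^\circ-L_0)\to p^{-1}(\cD^\circ)
\]
is a homotopy equivalence, and the second map is surjective on homology. Every point of $\cD^\circ-L_0$ is joined to $\cW^\circ$ by a path in $\cD^\circ$. Since $L_0$ is a compact subset of the open set $\cW$, this path reaches $\cW^\circ-L_0$ before it can meet $L_0$. Lifting such paths shows that the first map is surjective on $H_0$. So the second map is bijective on $H_0$.

The homotopy $\psi^s$, $0\le s\le t$, preserves $\cD^\circ$. It lifts to a homotopy from the identity to a map $\tilde f$ covering $f$. By path lifting, $\tilde f$ maps $p^{-1}(x)$ bijectively onto $p^{-1}(f(x))$. Thus $\tilde f$ is the pullback of $f|_{\cD^\circ}$ along $p$, and by Proposition \ref{prop:acyclic} it is proper with acyclic fibers. By Fact \ref{f:VB}, its restriction
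\[
p^{-1}(\cD^\circ-L)\to p^{-1}(\cD^\circ-L_0)
\]
is an isomorphism on homology. As a map into $p^{-1}(\cD^\circ)$, this restriction is homotopic to the inclusion. The second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
(i) For $n\le3$ this follows from Theorem \ref{thm:main}. For $n\ge4$ we apply Proposition \ref{prop:engulf} with $X=\cD\times\R$, $Z=\cS\times\R$ and $W=\cW\times\R$. Its first hypothesis holds by Proposition \ref{prop:infinity}.

Every compact subset of $X$ lies in some $L':=L\times[-a,a]$, with $L$ as in Proposition \ref{prop:infinity}. Put $E:=\cD^\circ-L$. The statement about $H_0$ means that $E\to\cD^\circ$ is bijective on components and surjective on fundamental groups. For $Y=\cD^\circ\times\R$, the set $Y-L'$ is the union of the open sets
\[
Y_\pm:=(E\times\R)\cup(\cD^\circ\times\{s:\pm s>a\}).
\]
Each projects to $\cD^\circ$ by a homotopy equivalence, and $Y_+\cap Y_-=E\times\R$. Over each component of $\cD^\circ$, van Kampen's theorem gives
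\[
\pi_1(Y-L')\cong\pi_1(\cD^\circ)*_{\pi_1(E)}\pi_1(\cD^\circ)\cong\pi_1(\cD^\circ),
\]
because the two maps from $\pi_1(E)$ are the same surjection. So $Y-L'\to Y$ is bijective on $\pi_0$ and $\pi_1$. It is surjective on $\pi_2$, since $Y-L'$ contains $\cD^\circ\times\{a+1\}$. Hence $(Y,Y-L')$ is $2$-connected, as required.

(ii) If $\cD$ is a tubular neighborhood, take for $L$ a closed disk bundle over a large compact subset of $\cS$. The inclusion is then a homotopy equivalence.

Conversely, let $L$ be as in the statement. Proposition \ref{prop:infinity}, applied with $K=L$, gives a subset of $p^{-1}(\cD^\circ-L)$ whose homology maps onto that of $p^{-1}(\cD^\circ)$. So $p^{-1}(\cD^\circ-L)\to p^{-1}(\cD^\circ)$ is surjective on $H_2$. By the assumption on $L$, this inclusion is bijective on components, and all components are simply connected. By the Hurewicz theorem it is surjective on $\pi_2$. Hence $(\cD^\circ,\cD^\circ-L)$ is $2$-connected, and Proposition \ref{prop:engulf} applies with $X=\cD$ and $Z=\cS$.
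\end{proof}

\section{Two counterexamples}\label{sec:ex}

The restrictions in cases (c) and (d) are needed already for an equilibrium in Euclidean space. Both examples transfer a known manifold to $\R^n$ in the following way. Let $O\subseteq\R^n$ be a bounded open set carrying a semiflow $\varphi$ with a globally asymptotically stable equilibrium $q$. In Proposition \ref{prop:slow} we then have $e\equiv\infty$. We obtain a semiflow $\psi$ on $\R^n$ that has the same trajectories in $O$ and fixes all other points. So $q$ is asymptotically stable for $\psi$, with domain of attraction exactly $O$.

\subsection{A continuous flow in dimension four}

\begin{example}
There are open subsets of the standard $\R^4$ that are homeomorphic but not diffeomorphic to $\R^4$; see \cite{DF}. Since $\R^4$ is diffeomorphic to an open ball, we may take such a set $O$ to be bounded. Let $h:O\to\R^4$ be a homeomorphism, and put $\varphi^t(x):=h^{-1}(e^{-t}h(x))$. By Propositions \ref{prop:slow} and \ref{prop:approx}, the resulting $\psi$ consists of homeomorphisms, so it extends to a continuous flow on $\R^4$. The domain of attraction of $h^{-1}(0)$ is not diffeomorphic to $\R^4$. Thus the conclusion in case (d) cannot be made smooth.
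\end{example}

\subsection{A semiflow in each dimension $n\ge5$}

Davis and Januszkiewicz \cite{DJ} found the first CAT(0) manifolds that are not homeomorphic to Euclidean space. We use the later examples of Ancel and Guilbault, which embed in $\R^n$.

\begin{example}
Let $C$ be a compact contractible PL $n$-manifold, $n\ge5$, whose boundary is not simply connected \cite{Newman}. Its double is a homotopy sphere, hence homeomorphic to the $n$-sphere. So the interior of $C$ is homeomorphic to a bounded open set $O\subseteq\R^n$. By \cite{AG}, $O$ carries a complete geodesic metric $\varrho$ of negative curvature. As $O$ is simply connected, $\varrho$ is CAT(0), so geodesics are unique and depend continuously on their endpoints.

Fix $q\in O$, and let $\varphi^t(x)$ be the point of the geodesic from $q$ to $x$ at distance $e^{-t}\varrho(q,x)$ from $q$. This is a semiflow for which $q$ is globally asymptotically stable. Hence $O$ is the domain of attraction of an equilibrium of a semiflow on $\R^n$. Its end is homeomorphic to $\partial C\times[0,\infty)$, so $O$ is not simply connected at infinity and is not homeomorphic to $\R^n$. Thus injectivity cannot be removed from case (c), even if only a homeomorphism is sought.
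\end{example}

\section{Conclusion}\label{sec:con}

For smooth vector fields, the domain of attraction of a closed asymptotically stable submanifold is a tubular neighborhood exactly when the submanifold is uniformly tubular. The failure found in \cite{LYC} is therefore a property of the embedding and the metric, and no other choice of stabilizing vector field can repair it. The same smooth criterion holds for all injective semiflows precisely when $n\ne4$, and for all semiflows precisely when $n\le3$. In every dimension, the domain of a uniformly tubular submanifold becomes a tubular neighborhood after multiplication by $\R$.

It remains open whether that domain is always homeomorphic to the normal bundle for noninjective semiflows in dimension four. By geodesic contraction, a positive answer would contain the theorem of Lytchak, Nagano and Stadler \cite{LNS} that CAT(0) $4$-manifolds are homeomorphic to $\R^4$.

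\end{document}
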